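# Informative Spikes Make Spectral Gradient Descent Slower than Gradient Descent: Sharp Rates in Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral gradient descent (SpecGD), the momentum-free idealization of Muon, is known to be insensitive to a covariance spike in phase retrieval when the teacher is exactly orthogonal to the spike. We show that this conclusion reverses once the spike carries information about the label. For a spike of size $\lambda=o(d)$, tilting the teacher by an angle of order $\lambda^{-1/2}$ raises the number of iterations of optimally tuned SpecGD from $O(\sqrt d)$ to $\Theta(\sqrt{\lambda d})$, while gradient descent (GD) needs $O(\lambda+\log d)$. The lower bound covers every constant learning rate, warmup–decay schedules, multi-index teachers, and uniformly random teachers under many spikes. At a given learning rate of the natural scale, it extends to arbitrary covariances of large effective rank. The cause is an oscillation of the network mass, which freezes the low-variance part of the learned feature. The proofs rest on an exact identity: for any data distribution and any constant learning rate, SpecGD never increases the correlation between consecutive residuals of a full-width quadratic network.

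| Teacher | SpecGD | GD |
|---|---|---|
| Orthogonal to the spike (Braun et al., 2026a) | $O(\sqrt d)$ | $O(\lambda\log d)$ |
| Tilted by an angle $\asymp\lambda^{-1/2}$ (this paper) | $\Theta(\sqrt{\lambda d})$ | $O(\lambda)$ |

*Table 1. Iterations until the signal coefficient reaches a small constant, for one spike with $\log d\lesssim\lambda=o(d)$.*

## 1 Introduction

The Muon optimizer (Jordan et al., 2024) moves a weight matrix along the polar factor of its averaged gradient. Since the polar factor discards singular values, Muon is often expected to learn low-variance directions of the data as quickly as high-variance ones. Three lines of work examine this expectation.

The first compares optimizers through one-step or worst-case guarantees (Davis and Drusvyatskiy, 2025; Tao et al., 2026). These results identify geometries that favor spectral updates, but do not determine the training time on a given learning problem.

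The second follows whole trajectories in solvable models. Vasudeva et al. (2026) and Ma et al. (2026) obtain balanced or condition-number-free learning from dynamics that split, exactly or approximately, into scalar recursions. Paquette et al. (2026) treat stochastic spectral methods on anisotropic data by random matrix techniques.

The third studies limitations. Gonon et al. (2026) and Shen et al. (2026) show that fixed-length steps obstruct the final approach to a minimizer. Experiments also find that the ranking of Muon and its competitors depends on the problem (Gonon et al., 2026; Parviz et al., 2026).

Our starting point is Braun et al. (2026a), who train a quadratic network on phase retrieval with a spiked covariance. They prove that SpecGD acquires the signal in $O(\sqrt{d+\lambda})$ steps, against their bound $O(\lambda\log d)$ for GD. Their teacher is orthogonal to the spike, so all relevant matrices commute and SpecGD becomes sign descent on three scalars. They ask what happens for more general covariances and for multi-index teachers.

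We study the non-commuting case, in which the high-variance directions explain a constant fraction of the variance of the teacher's index. There SpecGD is polynomially slower than GD, already at constant accuracy.

### 1.1 Contributions

- **An exact Lyapunov function.** For any data distribution, including a finite sample, constant-step SpecGD dissipates an explicit energy. No commutativity or small-step condition is needed (Proposition 3.3).
- **A speed limit.** On arbitrary covariances $Q$ of large effective rank, a tilted teacher costs $\Omega(\sqrt{\lambda\operatorname{Tr}Q})$ steps (Theorem 4.1). In spiked models this holds for every constant learning rate and for multi-index teachers (Theorem 4.2).
- **Sharpness and reversal.** We prove a matching upper bound, and convergence to any fixed accuracy for every bounded-rank teacher (Theorem 4.3). GD is faster by the square root of the effective rank (Theorem 4.4 and Corollary 4.5).

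### 1.2 Other Related Work

**Learning from anisotropic data.** Alignment between a spike and the teacher helps gradient-based feature learning (Ba et al., 2023; Mousavi-Hosseini et al., 2023). Braun et al. (2026b) analyze single-neuron gradient flow for phase retrieval with power-law data. We find that alignment has the opposite effect on SpecGD.

**Oscillatory dynamics.** Arora et al. (2022) analyze two-cycles of normalized GD, and Cohen et al. (2025) explain how oscillations set the effective step of adaptive methods. Sengupta et al. (2026) measure that Muon oversteps its top singular directions. An energy coupling two consecutive states is a classical tool for synchronous threshold networks (Goles-Chacc et al., 1985), and we borrow that idea. Litman (2026) uses a two-point functional for GD.

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The Frobenius product is $\langle\cdot,\cdot\rangle$, and $\operatorname{sign}(0)=1$. Limits are taken along a sequence of instances with $d\to\infty$. Positive constants $c,C$ may depend on parameters declared fixed, but not on $d$, $\lambda$ or the iteration.

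## 2 Statistical Framework

**Data generation.** Let $x\sim\mathcal N(0,Q)$ with $Q\succ0$, and let $y=x^\top M_\star x$ with $M_\star\succeq0$. Independent centered label noise would only add a constant to the loss. Put
$$\tau=\operatorname{Tr}Q,\qquad \Lambda=\|Q\|,\qquad U=Q^{1/2}M_\star Q^{1/2},$$
and normalize $\operatorname{Tr}U=1$. Phase retrieval is the case $M_\star=w_\star w_\star^\top$, where $U=uu^\top$ with $u=Q^{1/2}w_\star$. Let $\mathcal B$ be the smallest $Q$-invariant subspace containing the range of $U$.

**Definition 2.1.** Let $\lambda\ge2$ and fix $\rho>0$. The teacher is *$(\lambda,\rho)$-informative* if $\mathcal B=\mathcal H\oplus\mathcal T$, where $\mathcal H$ is spanned by eigenvectors of $Q$ with eigenvalues at least $\lambda$, $Q=I$ on $\mathcal T\neq\{0\}$, and
$$|\Pi Uz|\ge\rho|z|\qquad\text{for all }z\in\mathcal T.$$
Here $\Pi$ is the orthogonal projector onto $\mathcal H$.

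The main example is
$$u=\cos\phi\;z+\sin\phi\;v,\qquad 0<\phi<\pi/2,\tag{1}$$
where $z,v$ are unit vectors, $Qz=z$, and $v$ lies in the span of the eigenvectors with eigenvalues at least $\lambda$. One can take $\rho=\sin\phi\cos\phi$. The Euclidean angle between $w_\star$ and $z$ is at most $\tan\phi/\sqrt\lambda$. Braun et al. (2026a) treat $\phi=0$.

**Model and loss.** The network is $x\mapsto|W^\top x|^2$ with $W\in\mathbb R^{d\times d}$. Define
$$V=Q^{1/2}W,\qquad r=\|V\|_F^2,\qquad f=r-1,\qquad H=2(VV^\top-U)+fI.$$
We call $r$ the *mass*. Wick's formula gives the population squared loss and its gradient (Braun et al., 2026a, Appendix A):
$$\mathcal L=2\|VV^\top-U\|_F^2+f^2=\langle H,VV^\top-U\rangle,\qquad G:=\tfrac14\nabla_W\mathcal L=Q^{1/2}HV.\tag{2}$$

**Signal coefficient.** For an informative teacher, let $a=\sum_z|W^\top z|^2$, summed over an orthonormal basis of $\mathcal T$. Every unit $z\in\mathcal T$ satisfies $z^\top Uz\ge|Uz|^2\ge\rho^2$. Hence $\dim\mathcal T\le\rho^{-2}$ and
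$$\mathcal L\ge2\,(z^\top Uz-a)_+^2.\tag{3}$$

**Initialization.** We take $W_0=\theta I$ with $\theta>0$. By equivariance under right rotations, this is equivalent to the Stiefel initialization of Braun et al. (2026a).

**Assumption 1** (in force throughout). $\Lambda=o(\tau)$ and $\theta^2\tau=o(1)$.

**Assumption 2** (spiked model, where stated). For a fixed $J$, the matrix $Q$ has at most $J$ distinct eigenvalues and $\operatorname{rank}U\le J$. Each eigenvalue equals $1$ or lies in $[\lambda,J\lambda]$, where $2\le\lambda=o(d)$. The eigenvalues of the second kind sum to at most $d/20$, counting multiplicity.

Under Assumption 2, $d\le\tau\le1.05d$ and $\dim\mathcal B\le J^2$.

**Optimization.** GD is $W_{k+1}=W_k-4\tilde\eta G_k$. SpecGD is
$$W_{k+1}=W_k-\eta_kP_k,\qquad G_k=S_kP_k=P_kR_k,$$
with $P_k$ orthogonal and $S_k,R_k\succeq0$. A positive schedule is *unimodal* if it is nondecreasing and then nonincreasing, and we put $\bar\eta=\sup_k\eta_k$. Let $T(\varepsilon)$ and $\tilde T(\varepsilon)$ be the first times at which SpecGD and GD have loss at most $\varepsilon$.

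**Remark 2.2.** If $G_k$ is singular, we complete its polar factor to an orthogonal matrix blockwise, in the decomposition of Lemma 3.1. The completion on $\mathcal B$ is arbitrary. On a scalar coordinate we take $\operatorname{sign}(H_{jj})\operatorname{sign}(W_{jj})$. For invertible gradients this is the update of Braun et al. (2026a).

## 3 Reduced Dynamics and Energy

Proofs for this section are in Appendix A.

### 3.1 Invariant Block and Growth Stage

Choose an eigenbasis of $Q$ on $\mathcal B^\perp$, with eigenvalues $\lambda_j$. A hat denotes restriction to $\mathcal B$.

**Lemma 3.1.** Under both algorithms, $W_k=\hat W_k\oplus\operatorname{diag}(\pm\gamma_{j,k})$ with $\gamma_{j,k}\ge0$. Under SpecGD,
$$\gamma_{j,k+1}=|\gamma_{j,k}-\eta_ks_{j,k}|,\qquad s_{j,k}=\operatorname{sign}(2\lambda_j\gamma_{j,k}^2+f_k).\tag{4}$$

We call $\nu_k=\sum_j\lambda_j\gamma_{j,k}^2$ the *nuisance mass*. Recursion (4) is that of Braun et al. (2026a). The block $\hat W_k$, however, need not commute with $Q$.

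**Lemma 3.2.** Consider SpecGD with a constant rate $\eta$, and let $d$ be large.

1. For fixed $\xi\in(0,1)$, we have $W_k=(\theta+k\eta)I$ up to and including the first time at which $r_k\ge1-\xi$.
2. If $\eta\ge\sqrt{3/\tau}$, then $W_2=W_0$, and $\mathcal L_k\ge1+2\|U\|_F^2-o(1)$ for all $k$.

Thus $\tau^{-1/2}$ is the largest useful scale for a constant rate.

### 3.2 An Exact Lyapunov Function

The next statement holds for any law of $(x,y)$ with $\mathbb E|x|^4+\mathbb Ey^2<\infty$, and for any initialization. Put $e=|W^\top x|^2-y$, $\mathcal L=\mathbb Ee^2$, $\Gamma=\mathbb E[e\,xx^\top]$ and $G=\Gamma W$. Define
$$\Phi_\eta(W)=\mathcal L-2\eta\|G\|_*+\eta^2\operatorname{Tr}\Gamma.$$

**Proposition 3.3.** Let $D_k=P_k+P_{k+1}$. Along SpecGD,
$$\Phi_{\eta_k}(W_k)=\mathbb E[e_ke_{k+1}],\qquad \Phi_{\eta_k}(W_{k+1})=\Phi_{\eta_k}(W_k)-\eta_k\mathcal D_k,$$
where
$$\mathcal D_k=2\langle G_{k+1},D_k\rangle=\|D_kR_{k+1}^{1/2}\|_F^2\ge0.$$

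The *dissipation* $\mathcal D_k$ measures how far step $k+1$ is from undoing step $k$.

## 4 Main Results

### 4.1 Dynamics of SpecGD

The first result requires no structure of the spectrum beyond Assumption 1.

**Theorem 4.1** (arbitrary covariance). Fix $\kappa>0$ with $1/\kappa\notin\mathbb N$, and let $\eta=\kappa/\sqrt\tau$. There is $\phi_0(\kappa)>0$ with the following property. For each fixed $\phi\in(0,\phi_0]$, every teacher of the form (1), and $d$ large,
$$T(1)\ge c(\kappa,\phi)\sqrt{\lambda\tau}.$$

In spiked models, one teacher is hard for all learning rates at once.

**Theorem 4.2** (no tuning helps). Suppose that Assumption 2 holds and the teacher is $(\lambda,\rho)$-informative. There are $c,\kappa_0>0$, depending only on $\rho$ and $J$, such that for $d$ large,
$$T(\rho^4)\ge c\sqrt{\lambda d}$$
holds simultaneously for

1. every constant learning rate $\eta>0$, and
2. every unimodal schedule with $\bar\eta\le\kappa_0/\sqrt d$.

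Apart from the two-cycle of Lemma 3.2(2), both proofs show that $a_k\le\delta$ for $k\le c(\delta)\sqrt{\lambda\tau}$, for any fixed $\delta>0$. The bounds therefore also apply to the stage time $T_2$ of Braun et al. (2026a).

**Theorem 4.3** (convergence and sharpness). Suppose that Assumption 2 holds. Fix $\varepsilon>0$, and take $\eta=\kappa/\sqrt d$ for a sufficiently small fixed $\kappa$. Then, for $d$ large:

1. For every teacher, $\mathcal L_k\le\varepsilon$ for all $k\ge Cd$.
2. For every $(\lambda,\rho)$-informative teacher of rank one, $\mathcal L_k\le\varepsilon$ for all $k\ge C\sqrt{\lambda d}$.

### 4.2 Comparison with GD

**Theorem 4.4.** Suppose that $I\preceq Q\preceq\lambda I$, and that the teacher has the form (1) with $Qv=\lambda v$ and $\sin\phi\cos\phi\ge\rho$. Let $\tilde\eta=\tilde\kappa/\lambda$, with $\tilde\kappa$ fixed and small in terms of $\rho$. Then, for every $\varepsilon\in(0,1]$, GD has loss at most $\varepsilon$ for all
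$$k\ge C\bigl(\lambda/\varepsilon+\log(1/\theta)\bigr).$$

**Corollary 4.5** (the ranking reverses). Let $\theta^2=1/(\tau\log d)$. Suppose that $Q$ has $K$ eigenvalues equal to $\lambda$ and the rest equal to $1$, where $\log d\lesssim\lambda=o(d)$. Assume one of the following.

- $K=1$, and the teacher is (1) with $\phi$ fixed.
- $K\lambda/d\to\alpha\in(0,1/20)$, and the direction of $w_\star$ is uniformly random.

Then, for every small fixed $\varepsilon>0$, with probability tending to one in the second case,
$$\min_{\eta>0}T(\varepsilon)=\Theta(\sqrt{\lambda d}),\qquad \tilde T(\varepsilon)=O(\lambda).$$

*Proof.* In the second case $K\to\infty$ and $K=o(d)$. The teacher has the form (1), with $\tan^2\phi$ distributed as $\lambda\chi_K^2/\chi^2_{d-K}$. This tends to $\alpha$ in probability. Apply Theorems 4.2–4.4. ∎

The reversal is not specific to spiked spectra. Take any covariance satisfying Assumption 1, scaled to have smallest eigenvalue $1$, with $\Lambda\ge2$. For each $\kappa$ in Theorem 4.1, there is a teacher on which SpecGD needs $\Omega(\Lambda\sqrt{\tau/\Lambda})$ steps. With the above $\theta$, GD needs $O(\Lambda+\log\tau)$ steps on the same teacher.

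## 5 Proof Outline

### 5.1 Mass Oscillation

The following picture is heuristic. After the growth stage, the nuisance coordinates move up and down together, so the mass swings around $1$ by about $\eta\sqrt\tau$. The gradient contains the term $fQW$. On a feature with a spike component, this term has size $\eta\sqrt{\lambda\tau}$ and alternates in sign.

The polar map divides the entire gradient of that feature by this amount, including its useful low-variance part. The effective learning rate of the feature is therefore $1/\sqrt{\lambda\tau}$, whatever $\eta$ is. When $\phi=0$, signal and spike belong to different singular pairs and are normalized separately.

### 5.2 Lower Bound

Two effects could invalidate this picture. The oscillating term may nearly vanish at some steps, and other neurons may learn the signal instead. We handle both through the vector $X=V_kP_k^\top z$ for $z\in\mathcal T$, which determines the increment of $a_k$.

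The polar decomposition forces $\Pi H_kX$ to be small. If little energy is dissipated, $\Pi H_{k+1}X$ is small too. When the mass swings, $H_k-H_{k+1}$ is nearly a nonzero multiple of the identity, so $\Pi X$ is small. Informativeness then makes all of $X$ small. With $N=\sqrt{\lambda\tau}$, this yields
$$|a_{k+1}-a_k|\le C\left(\frac1N+\sqrt{\frac{\eta_k\mathcal D_k}{N}}\right).\tag{5}$$
The total dissipation is bounded, so order $N$ steps are needed.

It remains to show that the mass keeps swinging. In Theorem 4.1, the first oscillation lowers the energy so much that it cannot stop while $a_k$ is small. In Theorem 4.2, any step without a swing dissipates enough to satisfy (5) directly. See Appendix B.

### 5.3 Upper Bounds

A swing makes $H_k-H_{k+1}$ definite, so the two matrices can be diagonalized together by congruence. On a direction where they have the same sign, consecutive steps cannot cancel. This bounds $\mathcal D_k$ from below (Appendix C). For GD, a positivity argument keeps the iterates away from saddles (Appendix D).

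## 6 Discussion and Future Work

The insensitivity of SpecGD to a spike depends on the spike being uninformative. When one feature must combine high- and low-variance directions, the polar map normalizes them together. The oscillation of the remaining coordinates then sets the speed.

The rates concern population gradients, exact polar factors, width $d$ and isotropic initialization, as in Braun et al. (2026a). They measure the loss and the signal coefficient, not the scale-free alignment. We prove nothing about momentum or minibatch noise, for which the exact energy identity fails. Power-law spectra with exponent above one violate Assumption 1 and also remain open.

## Appendix A. Derivation of the Reduced Dynamics and the Energy Identity

**Proof of Lemma 3.1.** If $W$ is a block on $\mathcal B$ plus a diagonal matrix, so are $H$ and $G$. Their scalar entries are $H_{jj}=2\lambda_j\gamma_j^2+f$ and $G_{jj}=\lambda_jH_{jj}W_{jj}$. Both updates act blockwise, and the claim follows by induction. ∎

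**Proof of Lemma 3.2.** If $W=sI$ with $s>0$, then $G=sQ^{1/2}HQ^{1/2}$. Thus $P=-I$ when $H\prec0$, and $P=I$ when $H\succ0$.

If $r<1-\xi$, then $\|V\|^2=r\Lambda/\tau=o(1)$, so $H\prec0$. This proves part 1.

In part 2, $W_1=(\theta+\eta)I$ has $f_1>2\ge2\|U\|$. Hence $H_1\succ0$ and $W_2=W_0$. Finally, $\mathcal L_1\ge4$ and $\mathcal L_0=1+2\|U\|_F^2-o(1)$. ∎

**Proof of Proposition 3.3.** Write $M_k=W_kW_k^\top$ and $\eta=\eta_k$. Since $P_kP_k^\top=I$,
$$\begin{aligned}M_{k+1}-M_k&=-\eta(P_kW_k^\top+W_kP_k^\top)+\eta^2I,\\ M_k-M_{k+1}&=\eta(P_kW_{k+1}^\top+W_{k+1}P_k^\top)+\eta^2I.\end{aligned}$$
Pair the first identity with $\Gamma_k$ and the second with $\Gamma_{k+1}$:
$$\begin{aligned}\mathbb E[e_ke_{k+1}]&=\mathcal L_k-2\eta\langle G_k,P_k\rangle+\eta^2\operatorname{Tr}\Gamma_k\\&=\mathcal L_{k+1}+2\eta\langle G_{k+1},P_k\rangle+\eta^2\operatorname{Tr}\Gamma_{k+1}.\end{aligned}$$
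Both claims about $\Phi$ follow from $\langle G,P\rangle=\|G\|_*$. Lastly,
$$\operatorname{Tr}(D_kR_{k+1}D_k^\top)=2\operatorname{Tr}R_{k+1}+2\operatorname{Tr}(R_{k+1}P_{k+1}^\top P_k)=2\langle G_{k+1},D_k\rangle.\qquad∎$$

The block and each scalar coordinate contribute nonnegative amounts to $\mathcal D_k$. Writing $G_{k+1}=P_{k+1}R_{k+1}^{1/2}R_{k+1}^{1/2}$ and using Cauchy–Schwarz also gives, for all vectors $p,z$,
$$|p^\top G_{k+1}D_k^\top z|\le\sqrt{p^\top S_{k+1}p}\,\sqrt{\mathcal D_k}\,|z|.\tag{6}$$

From here through Appendix C, the schedule is unimodal with $\bar\eta\sqrt\tau\le2$. Larger constant rates are covered by Lemma 3.2(2). Put $\Delta_k=r_k-r_{k+1}$.

**Lemma A.1.** With absolute constants:

1. $\mathcal L_k$, $\|H_k\|$, $\|V_k\|_F$ and $\sum_k\eta_k\mathcal D_k$ are at most $C$.
2. $|\Delta_k|+\|H_kV_k-H_{k+1}V_{k+1}\|\le C\eta_k\sqrt\tau$.
3. $\|H_k-H_{k+1}-\Delta_kI\|\le C\eta_k\sqrt\Lambda$.
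4. For a constant rate, $\mathcal L_n\le\mathcal L_k+C\eta\sqrt\tau$ whenever $n\ge k$.

*Proof.* By (2), $\|H\|\le\sqrt{3\mathcal L}$ and $r\le1+\sqrt{\mathcal L}$. Moreover, $\|G\|_*\le\sqrt{\tau r}\,\|H\|$ and $|\operatorname{Tr}\Gamma|=|\operatorname{Tr}QH|\le\tau\|H\|$. For $\eta,\eta'\in[0,2/\sqrt\tau]$, it follows that
$$|\Phi_\eta-\Phi_{\eta'}|\le C\sqrt\tau\,|\eta-\eta'|\,(1+\mathcal L)^{3/4}.\tag{7}$$
We have $\Phi_0=\mathcal L$, and the sequence $0,\eta_0,\dots,\eta_{n-1},0$ has total variation at most $2\bar\eta$. Summing Proposition 3.3 therefore gives
$$\mathcal L_n+\sum_{k<n}\eta_k\mathcal D_k\le\mathcal L_0+C\max_{k\le n}(1+\mathcal L_k)^{3/4}.$$
Since $3/4<1$, part 1 follows. The increment $V_{k+1}-V_k$ has Frobenius norm $\eta_k\sqrt\tau$ and operator norm $\eta_k\sqrt\Lambda$, which gives parts 2 and 3. Part 4 follows from (7) and the monotonicity of $\Phi_\eta$. ∎

## Appendix B. Lower Bounds for SpecGD

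### B.1 The speed limit

Let $N=\sqrt{\lambda\tau}$. Step $k$ is *$\omega$-swinging* if $|\Delta_k|\ge\omega\eta_k\sqrt\tau$. It is *$\omega$-dissipative* if $\mathcal D_k\ge\omega\eta_kN$.

**Lemma B.1.** Let the teacher be $(\lambda,\rho)$-informative, and fix $\omega>0$. There is $\delta_0(\rho)>0$ such that, for $d$ large, (5) holds at every $\omega$-swinging or $\omega$-dissipative step with $a_k\le\delta_0$.

*Proof.* Drop the index from $\eta_k$, $D_k$ and $\mathcal D_k$. Fix a unit $z\in\mathcal T$ and put $X=V_kP_k^\top z\in\mathcal B$. Then
$$|W_{k+1}^\top z|^2-|W_k^\top z|^2=-2\eta\,z^\top X+\eta^2.$$
Since $\eta^2\le4/N$ and $\dim\mathcal T\le\rho^{-2}$, it suffices to bound $\eta|X|$ by the right side of (5).

At a dissipative step, $\eta|X|\le C\eta\le C\sqrt{\eta\mathcal D/N}$. We may therefore assume that the step is swinging and that $\mathcal D<\omega\eta N$.

**Step 1: two approximate equations.** Take a unit $h\in\mathcal H$ and put $p=Q^{-1/2}h$, so that $|p|\le\lambda^{-1/2}$. Since $V_{k+1}P_k^\top z=X-\eta z$,
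$$\begin{aligned}h^\top H_kX&=p^\top S_kz,\\ h^\top H_{k+1}(X-\eta z)&=p^\top G_{k+1}D^\top z-p^\top S_{k+1}z.\end{aligned}\tag{8}$$
At both times, $|Sz|=|G^\top z|=|V^\top Hz|\le C$.

Let $s=p^\top S_{k+1}p$. By Lemma A.1(2) and (6),
$$s+p^\top S_kp=p^\top(G_k-G_{k+1})P_k^\top p+p^\top G_{k+1}D^\top p\le C\eta\sqrt{\tau/\lambda}+\sqrt{s\mathcal D/\lambda}.$$
Hence $s\le C\eta\sqrt{\tau/\lambda}+\mathcal D/\lambda\le C\eta\sqrt{\tau/\lambda}$. Apply (6) in (8), use $\eta\le2/\sqrt\lambda$, and take the supremum over $h$:
$$|\Pi H_kX|+|\Pi H_{k+1}X|\le C\zeta,\qquad \zeta=\lambda^{-1/2}+\sqrt{\eta\mathcal D}\,(\tau/\lambda)^{1/4}.\tag{9}$$

**Step 2: the component in $\mathcal H$.** Lemma A.1(3) and (9) give $|\Delta_k|\,|\Pi X|\le C\zeta+C\eta\sqrt\Lambda\,|X|$. Since the step is swinging,
$$|\Pi X|\le\frac{C\zeta}{\eta\sqrt\tau}+C\sqrt{\Lambda/\tau}\,|X|.\tag{10}$$

**Step 3: the component in $\mathcal T$.** Let $X'=X-\Pi X\in\mathcal T$. For $\delta_0$ small,
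$$|\Pi H_kX'|=2|\Pi V_kV_k^\top X'-\Pi UX'|\ge(2\rho-C\sqrt{a_k})|X'|\ge\rho|X'|.$$
With (9), this yields $|X|\le C\zeta+C|\Pi X|$. Insert (10) and absorb its last term, using $\Lambda=o(\tau)$. As $\eta\sqrt\tau\le2$, we obtain
$$\eta|X|\le C\zeta/\sqrt\tau=C\bigl(1/N+\sqrt{\eta\mathcal D/N}\bigr).\qquad∎$$

**Corollary B.2.** Fix $\delta\le\delta_0$ and $k_0$. Suppose that $a_k=o(1)$ for $k\le k_0$, and that every step $k\ge k_0$ with $a_k\le\delta$ is $\omega$-swinging or $\omega$-dissipative. Then $a_k\le\delta$ for all $k\le cN$.

*Proof.* Let $n$ be the first time at which $a_n>\delta$. Summing (5), and using Cauchy–Schwarz and Lemma A.1(1), gives $\delta\le o(1)+C(n/N+\sqrt{n/N})$. ∎

### B.2 Proof of Theorem 4.1

By Lemma 3.2(2), we may assume $\kappa<\sqrt3$. Put $k_0=\lfloor1/\kappa\rfloor$ and
$$b=(1-k_0^2\kappa^2)\bigl((k_0+1)^2\kappa^2-1\bigr)>0.$$
By Lemma 3.2(1), for $k\le k_0+1$ we have $r_k=k^2\kappa^2+o(1)$ and $\|V_k\|=o(1)$. In particular, $a_k=o(1)$.

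Polarizing (2) gives, for all $k$,
$$\Phi_\eta(W_k)=2+2\|V_k^\top V_{k+1}\|_F^2-2|V_k^\top u|^2-2|V_{k+1}^\top u|^2+f_kf_{k+1}.$$
Thus $\Phi_\eta(W_{k_0})=2-b+o(1)$. By monotonicity, for every $k\ge k_0$,
$$f_kf_{k+1}\le-b+o(1)+2|V_k^\top u|^2+2|V_{k+1}^\top u|^2.$$
If $a_k\le\delta$, both norms on the right are at most $C\phi+\sqrt\delta+o(1)$, with $C$ absolute. For $\phi$ and $\delta$ small in terms of $b$, we get $f_kf_{k+1}\le-b/4$, and hence $|\Delta_k|\ge\sqrt b$.

Every such step is therefore $(\sqrt b/\kappa)$-swinging. Corollary B.2 and (3) give $\mathcal L_k\ge2(\cos^2\phi-\delta)^2>1$ for $k\le cN$. ∎

### B.3 Scalar coordinates in the spiked model

Under Assumption 2, at least $0.9d$ scalar coordinates have eigenvalue $1$. We call them the *bulk*. They share a value $\gamma_k$ and a sign $s_k$.

**Lemma B.3.** Under Assumption 2, the following hold for $d$ large.

1. $\gamma_{j,k}\le\gamma_k+2\bar\eta$, and $\max_j\lambda_j\gamma_{j,k}^2=o(1)$.
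2. Fix $\kappa>0$. For any constant rate $\eta\ge\kappa/\sqrt d$, every step is $\omega(\kappa)$-swinging.
3. For each $\varepsilon>0$ there are $\kappa_0,\omega>0$ such that, if $\bar\eta\le\kappa_0/\sqrt d$:
   - (a) If $\nu_k\ge\varepsilon$, step $k$ is $\omega$-swinging, and $\nu_k-\nu_{k+1}$ has sign $s_k$.
   - (b) If $f_k\le-\varepsilon$ or $\min(f_k,\nu_k)\ge\varepsilon$, then $\mathcal D_k\ge\omega\eta_kd$.

*Proof.* **Part 1.** Use induction, together with $\gamma_{k+1}\ge\gamma_k-\eta_k$.

- If $s_{j,k}=1$, then $\gamma_{j,k+1}\le\max(\eta_k,\gamma_{j,k}-\eta_k)$.
- If $s_{j,k}=s_k=-1$, the difference $\gamma_{j,k}-\gamma_k$ is unchanged.
- If $s_{j,k}=-1$ and $s_k=1$, then $\gamma_{j,k}<\gamma_k$ by (4).

Each case preserves the inequality. Since $0.9d\gamma_k^2\le C$, all coordinates are $O(d^{-1/2})$, which gives the second claim.

For the remaining parts, note that
$$\nu_k-\nu_{k+1}=\eta_k\Sigma_k,\qquad \Sigma_k=\sum_j\lambda_j(2s_{j,k}\gamma_{j,k}-\eta_k),\qquad \Delta_k=\eta_k\bigl(\Sigma_k+O(\sqrt\lambda)\bigr).\tag{11}$$
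The last estimate holds because the block has bounded dimension. Also $|\Sigma_k|\le C\sqrt d$.

**Part 2.** By (4), $\gamma_k\in\pm\theta+\eta\mathbb Z$. This is the lattice confinement observed by Gonon et al. (2026). It implies
$$m:=|2s_k\gamma_k-\eta|\ge\eta-2\theta\ge3\eta/4.$$
By part 1, every other coordinate satisfies $|2s_{j,k}\gamma_{j,k}-\eta|\le m+6\eta\le9m$. Hence $|\Sigma_k|\ge(0.9-9/20)\,dm\ge\kappa\sqrt d/3$. Now use (11) and $\lambda=o(d)$.

**Part 3(a).** Part 1 gives $\nu_k\le1.05d(\gamma_k+2\bar\eta)^2$. If $\kappa_0\le\sqrt\varepsilon/5$, then $\gamma_k\ge\frac12\sqrt{\varepsilon/d}\ge2\bar\eta$. Therefore
$$s_k\Sigma_k\ge0.9d(2\gamma_k-\bar\eta)-0.05d(2\gamma_k+5\bar\eta)\ge d\gamma_k,$$
and (11) gives both claims.

**Part 3(b).** We have $|\Delta_k|\le C\kappa_0$. For $\kappa_0$ small, the bulk entry $2\gamma^2+f$ of $H$ therefore has the same sign at times $k$ and $k+1$, with modulus at least $\varepsilon/2$. In the first case $\gamma_{k+1}=\gamma_k+\eta_k$. In the second, $\gamma_{k+1}=\gamma_k-\eta_k\ge\eta_k$. In both cases $P_k$ and $P_{k+1}$ agree on the bulk, which contributes at least $4(0.9d)(\varepsilon/2)\eta_k$ to $\mathcal D_k$. ∎

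### B.4 Proof of Theorem 4.2

**Step 1: the block cannot rest while holding all the mass.** We claim that there is $\varepsilon_0(\rho,J)>0$ such that
$$a_k\le\varepsilon_0,\quad\nu_k\le\varepsilon_0,\quad f_k\ge-\varepsilon_0\quad\Longrightarrow\quad\|\Pi H_kV_k\|\ge\varepsilon_0.\tag{12}$$
Suppose not. The block dimension and all norms are bounded, so compactness gives a limit $(\hat V,U,f)$ with
$$\Pi\hat V=\hat V,\qquad f\ge0,\qquad\|\hat V\|_F^2=1+f,\qquad\Pi\hat H\hat V=0,\qquad\operatorname{Tr}(\Pi U)\le1-\rho^2.$$
Let $F\preceq\Pi$ be the projector onto the range of $\hat V$. Then $F\hat HF=0$. However,
$$\operatorname{Tr}(F\hat H)=2(1+f)-2\operatorname{Tr}(FU)+f\operatorname{rank}F\ge2\rho^2,$$
which is a contradiction.

**Step 2: small rates.** Let $\bar\eta\le\kappa_0/\sqrt d$. Under the hypotheses of (12), Lemma A.1(2) gives
$$\tfrac12\mathcal D_k\ge\langle\hat G_{k+1},\hat P_k\rangle\ge\|\hat G_k\|_*-\|\hat G_{k+1}-\hat G_k\|_*\ge\sqrt\lambda\,(\varepsilon_0-C\kappa_0).$$
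Choose $\kappa_0$ small, and apply Lemma B.3(3) when $\nu_k>\varepsilon_0$ or $f_k<-\varepsilon_0$. Every step with $a_k\le\varepsilon_0$ is then swinging, or satisfies
$$\mathcal D_k\ge c\min(\sqrt\lambda,\eta_kd)\ge c\,\eta_kN.$$
Apply Corollary B.2 with $k_0=0$ and $\delta\le\min(\delta_0,\varepsilon_0,\rho^2/4)$. By (3), $\mathcal L_k>\rho^4$ for $k\le cN$.

**Step 3: the remaining constant rates.** If $\kappa_0/\sqrt d\le\eta\le2/\sqrt\tau$, all steps are $\omega(\kappa_0)$-swinging by Lemma B.3(2), and the same conclusion follows. Larger rates are covered by Lemma 3.2(2), since $\rho\le1$ and $\|U\|_F\ge\rho$. ∎

## Appendix C. Convergence of SpecGD

Here Assumption 2 holds and $\eta=\kappa/\sqrt d$, so every step is swinging.

**Lemma C.1.** Fix $\varepsilon,c_*>0$. Let $\kappa$ be small in terms of $\varepsilon$ and $J$, and let $d$ be large. If $\mathcal L_{k+1}\ge\varepsilon$, then $\mathcal D_k\ge c\eta$. If also $U=uu^\top$ and $|V_{k+1}^\top u|\ge c_*$, then $\mathcal D_k\ge c/\sqrt\lambda$.

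*Proof.* Unindexed quantities refer to time $k+1$. Note that $\eta=o(\lambda^{-1/2})$.

**Step 1: simultaneous diagonalization.** By Lemma A.1(3), $\hat H_k-\hat H=\Delta_kB$ for a symmetric $B=I+o(1)$. Choose a $B$-orthonormal basis $(h_i)$ of $\mathcal B$ with $\hat Hh_i=\mu_iBh_i$.

Consider a pair $(\mu,h)$ with $|\mu|>|\Delta_k|$. Then $Hh=tH_kh$ with $t=\mu/(\mu+\Delta_k)>0$. Put $p=Q^{-1/2}h$ and $s=p^\top Sp$. We have $|p|\le2$ and
$$p^\top GP_k^\top p=h^\top H(V_k-\eta Q^{1/2}P_k)P_k^\top p=t\,p^\top S_kp-\eta\mu\ge-\eta\mu.$$
Adding $p^\top GP_{k+1}^\top p=s$ and using (6) gives $s-\eta\mu\le2\sqrt{s\mathcal D_k}$. Moreover,
$$s\ge\frac{|Sp|^2}{\|\hat S\|}=\frac{|V^\top Hh|^2}{\|\hat G\|}\ge\frac{c\,\mu^2|V^\top Bh|^2}{\sqrt\lambda}.$$
Two consequences follow.

- (A) If $\mu<0$, then $\mathcal D_k\ge\eta|\mu|$, by the arithmetic–geometric mean inequality.
- (B) If $|\mu|$ and $|V^\top h|$ are bounded below by positive constants, then $s\ge c/\sqrt\lambda\gg\eta|\mu|$. Hence $\mathcal D_k\ge s/16\ge c/\sqrt\lambda$.

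**Step 2: three cases.** By (2) and Lemma B.3(1),
$$\mathcal L=f\nu+\sum_i\mu_i|V^\top h_i|^2-\sum_i\mu_i\,h_i^\top Uh_i+o(1).$$
Thus, for some $\varepsilon'(\varepsilon,J)>0$, one of the following holds:

1. $\min(f,\nu)\ge\varepsilon'$.
2. Some $i$ has $\mu_i\ge\varepsilon'$ and $|V^\top h_i|\ge\varepsilon'$.
3. Some $i$ has $\mu_i\le-\varepsilon'$.

Take $\kappa$ so small that $f$ and $\nu$ change by at most $\varepsilon'/4$ in one step. Lemma B.3(3b) handles case 1, and (B) handles case 2. In case 3, (A) proves the first assertion.

**Step 3: case 3 in rank one.** If $f\le-\varepsilon'/2$, Lemma B.3(3b) applies. Otherwise $f-\mu_i\ge\varepsilon'/2$, and the eigenvector equation reads
$$2(u^\top h_i)\,u=2VV^\top h_i+(f-\mu_i)h_i+o(1).$$
Pairing with $h_i$ gives $(u^\top h_i)^2\ge\varepsilon'/4-o(1)$. Applying $V^\top$ gives $2c_*|u^\top h_i|\le C|V^\top h_i|+o(1)$. So (B) applies. ∎

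**Lemma C.2.** Let $U=uu^\top$ be $(\lambda,\rho)$-informative. There is $c_*(\rho,J)>0$ such that, for $\kappa$ small and $d$ large, $|V_k^\top u|\ge c_*$ for all $k\ge C\sqrt d$.

*Proof.* Put $q_k=V_k^\top u$, $\ell=Q^{1/2}u$ and $\sigma=\rho/\sqrt J$. Then $|\ell|\ge\rho\sqrt\lambda\ge\sigma\sqrt\Lambda$. Fix a small $\xi(\rho,J)>0$, and take $\kappa$ much smaller than $\xi^2$.

Let $k_0$ be the first time at which $r_k\ge1-\xi^2$. By Lemma 3.2(1), $k_0=O(1)$, $\|\hat V_{k_0}\|=o(1)$ and $|q_{k_0}|\ge\sigma\|\hat V_{k_0}\|$. Let $k_1$ be the first time at which $\|\hat V_k\|\ge\xi$.

**Step 1: the mass stays near one.** On $[k_0,k_1]$, the block has mass at most $2J^2\xi^2$. By Lemma B.3(3a), $\nu_k$ increases if $1/2\le\nu_k\le1-3J^2\xi^2$, and decreases if $\nu_k\ge1$. It changes by at most $C\kappa$ per step. Hence $|f_k|\le C\xi^2$ on this interval, and
$$\hat G_k=-2\ell q_k^\top+E_k,\qquad\|E_k\|_*\le C\xi^2\sqrt\Lambda\,\|\hat V_k\|.$$

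**Step 2: the overlap grows.** Since $\langle\hat G_k,\hat P_k\rangle=\|\hat G_k\|_*$, we have
$$-\ell^\top P_kq_k\ge|\ell||q_k|-\|E_k\|_*.$$
Suppose that $|q_k|\ge\frac\sigma2\|\hat V_k\|$. Using $q_{k+1}=q_k-\eta P_k^\top\ell$, for $\xi$ small we obtain
$$|q_{k+1}|\ge|q_k|+\tfrac\sigma2\eta\sqrt\Lambda,\qquad\|\hat V_{k+1}\|\le\|\hat V_k\|+\eta\sqrt\Lambda.$$
The supposition therefore propagates up to $k_1$. As $|q_k|\le\|\hat V_k\|$, it follows that $k_1\le C\sqrt d$.

**Step 3: no return.** At time $k_1$,
$$\mathcal L=2-4|q|^2+2\|VV^\top\|_F^2+f^2\le2-\sigma^2\xi^2+C\xi^4+o(1).$$
By Lemma A.1(4), the loss is at most $2-\sigma^2\xi^2/4$ at all later times, for $\xi$ and then $\kappa$ small. Since $\mathcal L\ge2-4|q|^2$, we may take $c_*=\sigma\xi/4$. ∎

**Proof of Theorem 4.3.** By Lemmas C.1 and A.1(1), at most $C/\eta^2=O(d)$ iterates have loss at least $\varepsilon/2$. In the informative rank-one case, Lemma C.2 improves this count to $C\sqrt d+C\sqrt\lambda/\eta=O(\sqrt{\lambda d})$. Once the loss is below $\varepsilon/2$, Lemma A.1(4) keeps it below $\varepsilon/2+C\kappa\le\varepsilon$. ∎

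## Appendix D. Convergence of GD

We prove Theorem 4.4. The update is $V_{k+1}=(I-4\tilde\eta QH_k)V_k$.

**Step 1: descent.** On $\{\mathcal L\le\mathcal L_0\}$, both $\|H\|$ and $\|V\|_F$ are bounded, so a step has Frobenius norm $O(\tilde\kappa)$. By (2), the Hessian of $\mathcal L$ in $V$ is bounded on Frobenius balls, independently of $d$. For $\tilde\kappa$ small, induction gives
$$\mathcal L_{k+1}\le\mathcal L_k-16\tilde\eta\|G_k\|_F^2+C\tilde\eta^2\lambda\|G_k\|_F^2\le\mathcal L_k-8\tilde\eta\|H_kV_k\|_F^2.\tag{13}$$

**Step 2: the overlap stays positive.** In the basis $(v,z)$, write $u=(u_1,u_2)$ and
$$\hat V\hat V^\top=\begin{pmatrix}b&m\\m&a\end{pmatrix}.$$
One step maps this matrix to $A\hat V\hat V^\top A^\top$, where $A=I-4\tilde\eta\hat Q\hat H=I+O(\tilde\kappa)$. If $0\le m\le u_1u_2$, then $A$ has nonnegative entries, so the next value of $m$ is nonnegative. If $m>u_1u_2\ge\rho$, the same is true because $m$ changes by $O(\tilde\kappa)$. Since $m_0=0$, we always have $m\ge0$. Consequently,
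$$|V^\top u|^2\ge u_1^2b+u_2^2a\ge\rho^2(a+b).$$

When $\nu\ge1$, no scalar coordinate grows. Hence $\nu\le1+C\tilde\kappa$ throughout. If $a+b\le\rho^2/4$, then $m\le u_1u_2$, and both diagonal entries of $\hat H$ are at most
$$3(a+b)+C\tilde\kappa-2\rho^2\le-\rho^2.$$
In that case $a$ does not decrease, and $b$ is multiplied by at least $(1+4\tilde\kappa\rho^2)^2$.

As $b_0\ge\theta^2$, the sum $a+b$ exceeds $\rho^2/4$ at some time $k_0\le C(1+\log(1/\theta))$. Afterwards it stays above $\rho^2/4-C\tilde\kappa\ge\rho^2/8$. Thus $q=V^\top u$ satisfies $|q|^2\ge\rho^4/8$ for all $k\ge k_0$.

**Step 3: the gradient controls the loss.** Put $\psi=q/|q|^2$. By the definition of $H$,
$$2u=V(2V^\top V+fI)\psi-HV\psi.$$
Multiplying by $u^\top H$ gives $|u^\top Hu|\le C\|HV\|/|q|$. Therefore, for $k\ge k_0$,
$$\mathcal L=\langle HV,V\rangle-u^\top Hu\le C\|HV\|_F.$$
With (13), this yields $\mathcal L_{k+1}\le\mathcal L_k-c\mathcal L_k^2/\lambda$. Hence $\mathcal L_k\le C\lambda/(k-k_0)$ for $k>k_0$, which proves the theorem. ∎
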